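# STEER-ID: Optimal Identification Rates for Almost Every Stable Linear System with Quantized Inputs and Known Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares identification from dither-quantized data leaves an error that more data cannot remove. This letter determines how fast the error can vanish when both the experiment and the estimator are designed. We consider a noise-free linear plant with $n$ states and $m$ inputs. Each input has $2^b$ levels, and each state is read by an unsaturated dithered quantizer whose dither is known in advance. For almost every stable plant, with spectral radius $\rho$, the optimal error after $T$ samples is

$$2^{-(1+o(1))\sqrt{2mbT/(n(n+m))}}\ \text{ if } 2^{mb}\rho>1,\qquad T^{-1/(1-s)+o(1)}\ \text{ if } 2^{mb}\rho<1,$$

where $s=mb/\log_2(1/\rho)$. One algorithm attains both rates in probability, and no scheme improves either exponent on a set of plants of positive measure. The sensor resolution enters neither exponent. For unstable plants with an unknown initial state, no scheme that keeps the state bounded attains error $T^{-1-\eta}$, $\eta>0$, on such a set. For stable plants, the same rates govern the ultimate bound on the mismatch between the plant and the model used for predictive control.

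## I. Introduction

A digital controller that learns its plant works with finite words at both ends of the loop. Ataei, Maity and Goswami [1] asked what this costs in model accuracy and in model predictive control (MPC). For a noise-free linear plant and dither quantization [2] of resolution $\epsilon$, they showed that least squares has an $O(\epsilon^2)$ error in the large-data limit, and they derived an ultimate bound of the same order for MPC. Their motivation includes the data-rate theorem [3], which gives the word length below which no controller can stabilize a plant. Their own bounds concern one estimator. This leaves open the corresponding limit for identification, and whether it too has a critical word length.

Existing work covers several parts of this question. Estimators that exploit bounded errors attain rates of about $1/T$ [4], [5]. Delchamps [6] showed that feedback can extract fine information from a coarse quantizer. For finite impulse response models, real-valued inputs can be designed so that the sensor thresholds repeatedly cut the parameter set [7]–[9]. That method needs inputs as precise as the desired estimate, which a fixed word length cannot supply. Recent work addresses threshold design [10], data-driven stabilization with adjustable quantizers [11], and the transmission of models learned from exact states [12]. To our knowledge, the optimal identification rate with a fixed quantizer at both ends has not been determined.

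In this letter we show that the rate is set by the word length of the *actuator*. Informally, a reading can reveal the $\ell$-th binary digit of a parameter only if the dithered state is within about $2^{-\ell}$ of a threshold. Steering it there takes $\ell$ actuator bits and returns one bit. Learning $N$ digits of $d$ parameters therefore takes $dN^2/2$ of the $mbT$ available bits. This accounting fails if the plant forgets its inputs too quickly to be steered precisely.

The contributions, all for noise-free plants and dither known in advance, are as follows. (i) We bound the accuracy of every identification scheme, outside a set of plants of vanishing measure. (ii) We prove that almost every stable plant with $2^{mb}\rho>1$ can steer a state coordinate to within $2^{-\ell}$ of a fixed fraction of targets in nearly $\ell/(mb)$ steps. (iii) We give an algorithm, **STEER-ID**, that meets the bound in (i) for almost every stable plant, and we transfer both results to the model mismatch in MPC. Up to a null set of plants, identification with bounded states can thus be faster than every power of $T$ exactly when

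$$2^{-mb}<\rho<1 .$$

Section II states the problem. Sections III, IV and V prove the converse, the reachability theorem and the achievability theorem. Section VI treats MPC, Section VII evaluates the rates, and Section VIII concludes.

*Notations:* Logarithms are base 2, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_i$ is a coordinate vector. For $Z\subset\mathbb R$, $|Z|$ is its Lebesgue measure and $Z[\delta]$ its closed $\delta$-neighborhood. We write $a^+=\max(a,0)$ and $\hat\mu(\xi)=\int e^{-2\pi\mathrm i\xi y}d\mu(y)$. The uniform density on $[0,2^{-\ell}]$ is $\phi_\ell$. The positive constants $c,C$ may change from line to line. They never depend on time, on the scale, or on the inputs.

## II. Problem Statement

Consider

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U=\mathcal L^m, \tag{1}$$

where $\mathcal L$ is any fixed set of $2^b$ real levels, $b\ge1$. The plant $\theta=[A,B]\in\mathbb R^d$, $d=n(n+m)$, is unknown. It is *stable* if the spectral radius $\rho$ of $A$ is less than 1. Each coordinate is decoded as

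$$\tilde x_{t,i}=\mathcal Q(x_{t,i}+w_{t,i})-w_{t,i},\qquad \mathcal Q(y)=\epsilon\lfloor y/\epsilon\rfloor+\epsilon/2 .$$

We call $\mathcal Q(x_{t,i}+w_{t,i})$ a *reading*, and $\operatorname{dist}(x_{t,i}+w_{t,i},\epsilon\mathbb Z)$ its *margin*.

**Assumption 1.** The initial state is unknown and uniform on the unit ball. The $w_{t,i}$ are i.i.d. uniform on $[-\epsilon/2,\epsilon/2]$, independent of $x_0$, and known in advance.

**Remark 1.** The decoder needs the dither in any case, and it knows future values when the sequence is shared beforehand. A stable plant visits only finitely many sensor levels, and only two if $|x_{t,i}|<\epsilon/2$ throughout. In [1] the input is quantized when it is recorded. Here it is quantized when it is applied, as by a digital-to-analog converter.

### A. Identification Schemes

A *scheme* consists, for each horizon $T$, of measurable rules that choose $u_t$ from the whole dither sequence and the readings up to time $t$. It then forms $\hat\theta_T=[\hat A,\hat B]$ from the dither and the *record* of all readings up to time $T$. Probability over $x_0$ and the dither is denoted by $\mathbb P_\theta$. Define

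$$N_T(\theta)=\begin{cases}\dfrac{\log T}{1-s},\quad s=\dfrac{mb}{\log(1/\rho)},&0<\rho<2^{-mb},\\[2mm] \sqrt{2mbT/d},&2^{-mb}<\rho<1,\\[1mm] \log T,&\rho>1.\end{cases} \tag{2}$$

We compare the error of a scheme with $2^{-N_T(\theta)}$.

### B. Generic Plants

Call a plant *generic* if it has the following properties.

- The eigenvalues of $A$ are simple. Those of modulus $\rho>0$ are either one real eigenvalue or one pair $\rho e^{\pm\mathrm i\varphi}$ with $\varphi/\pi$ irrational.
- The pair $(A,e_i^\top)$ is observable for every $i$, and $(A,Bv)$ is controllable for every nonzero $v\in\mathcal U-\mathcal U$.

Almost every plant is generic, because simple eigenvalues can be used as local coordinates and the second property fails only on a proper algebraic set. Genericity is preserved by $A\mapsto zA$, $z>0$. For all $i$ and all such $v$, it gives

$$\rho^{-k}e_i^\top A^kBv=\operatorname{Re}(c_{i,v}e^{\mathrm ik\varphi})+o(1),\qquad c_{i,v}\ne0. \tag{3}$$

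In the real case, $c_{i,v}$ is real and $\varphi\in\{0,\pi\}$.

## III. Limits Imposed by Quantization on $(\hat A,\hat B)$

Fix the dither and run a scheme on a family of plants or initial states. Reveal the readings one at a time. The partial records form a tree, and each node determines all inputs that affect the next reading.

Suppose that, under those inputs, the coordinate being read varies by at most $\delta<\epsilon$ over the family. Then the node has at most two children. If it has two, every run through it has margin at most $\delta$ at that reading. A binary tree has at most $2^k$ leaves with at most $k$ branching ancestors. We call this the *branching bound*.

Let $\Theta$ be a closed cube of stable plants. On $\Theta$, the state is Lipschitz in $\theta$, uniformly in $t$, $x_0$ and the inputs. So each coordinate varies by at most $C_*2^{-j}$ on each of the $2^{dj}$ dyadic subcubes of generation $j$. Let $K_j$ be the number of margins at most $C_*2^{-j}$ in a run.

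**Lemma 1.** Fix $x_0$ and the dither, and let $C_*2^{-j}<\epsilon$. For all real $k$ and $N$,

$$\operatorname{vol}\{\theta\in\Theta:\ \|\hat\theta_T-\theta\|\le2^{-N},\ K_j\le k\}\le2^{\,k+d-d(N-j)} .$$

*Proof.* In each subcube, the plants with $K_j\le k$ produce at most $2^k$ records. Each record gives one estimate, and the plants within $2^{-N}$ of it have volume at most $2^{d-dN}$. ∎

**Theorem 1 (converse).** Under Assumption 1, for every scheme, every $\eta>0$, every $\bar x<\infty$ and every bounded Borel set $\Theta$ of plants,

$$\int_\Theta\mathbb P_\theta\Big(\|\hat\theta_T-\theta\|\le2^{-(1+\eta)N_T(\theta)},\ \max_{t\le T}\|x_t\|\le\bar x\Big)\,d\theta\longrightarrow0 .$$

If all plants in $\Theta$ are stable, the state bound can be omitted.

*Proof.* The integrand is at most 1. By a countable covering, it suffices to treat a small closed cube $\Theta$ around each generic plant with $\rho\notin\{2^{-mb},1\}$. We use repeatedly that, along a state trajectory fixed independently of the dither, the margins are independent and uniform on $[0,\epsilon/2]$.

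**Case 1: $2^{-mb}<\rho<1$.** Put $N=(1+\eta)N_T$ and $j_0=\lceil\log T\rceil$. Apply Lemma 1 with $k=d(N-j)-\log T$ for each integer $j\in[j_0,N]$. Outside a set of plants of volume $2^dN/T\to0$, an error of at most $2^{-N}$ forces

$$\sum_{j\ge j_0}K_j\ \ge\ \tfrac d2(N-j_0)^2-N\log T\ \ge\ (1+2\eta)\,mbT \tag{4}$$

for large $T$.

Now fix $\theta$, $x_0$ and an input sequence. The left side of (4) equals $\sum_{t,i}Z_{t,i}$, where $Z_{t,i}$ counts the $j\ge j_0$ for which margin $(t,i)$ is at most $C_*2^{-j}$. These variables are independent, and $\mathbb P(Z_{t,i}\ge l)\le C2^{-l}/T$ for $l\ge1$. Hence $\mathbb E\,2^{Z_{t,i}/(1+\eta)}\le1+C/T$.

There are $2^{mbT}$ input sequences. By Markov's inequality, the probability that any of them satisfies (4) is at most

$$2^{mbT}(1+C/T)^{n(T+1)}\,2^{-\frac{1+2\eta}{1+\eta}mbT}\longrightarrow0 .$$

This covers the sequence that the scheme selects.

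**Case 2: $\rho<2^{-mb}$.** Choose $\bar\rho$ with $\max_\Theta\rho<\bar\rho<2^{-mb}$, so that $\|A^k\|\le C\bar\rho^k$ on $\Theta$. Put $\bar s=mb/\log(1/\bar\rho)$. For small $\Theta$ and suitable $\bar\rho$,

$$N:=(1+\eta/2)\frac{\log T}{1-\bar s}\le(1+\eta)N_T(\theta)\quad\text{on }\Theta .$$

For fixed $\theta$ and $x_0$, the last $\lceil j/\log(1/\bar\rho)\rceil$ inputs determine $x_{t,i}$ to within $C2^{-j}$. All its possible values therefore lie in $C2^{\bar sj}$ intervals of length $C2^{-j}$, and $\mathbb P_\theta(K_j>0)\le CT2^{-(1-\bar s)j}$. This tends to zero for $j=\lceil(1+\eta/4)\log T/(1-\bar s)\rceil$. Since $N-j\to\infty$, Lemma 1 with $k=0$ finishes this case.

**Case 3: $\rho>1$.**

*Step 1: small margins are rare.* Fix a generic $\theta\in\Theta$ and $\alpha\in(0,1)$. Let $p_t(\delta)$ be the probability that $\|x_\tau\|\le\bar x$ for all $\tau\le t$ and some margin at time $t$ is at most $\delta$. We prove by strong induction on $t$ that, for a constant $\Gamma$,

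$$p_t(\delta)\le\Gamma\delta^{1-\alpha}\qquad\text{for all }\delta>0. \tag{5}$$

Let $\delta$ be small and fix $i$. By observability, the dominant real invariant subspace of $A$ contains a vector $v$ with $e_i^\top v=1$. Inverting $A$ on this subspace gives $\|A^{-k}v\|\le C_1\rho^{-k}$.

Partition the space of initial states into translates of the segment $[0,\delta^\alpha)A^{-t}v$. Under common inputs, two runs from one segment differ by at most $C_1\delta^\alpha\rho^{-k}$ at time $t-k$. Put $k_0=\lceil2\log(1/\delta)/\log\rho\rceil$. Among the runs bounded by $\bar x$ up to time $t$, discard two kinds.

First, discard those with a margin at most $C_1\delta^\alpha\rho^{-k}$ at some time $t-k$ with $k>k_0$. By induction, their probability is at most $\sum_{k>k_0}\Gamma(C_1\rho^{-k})^{1-\alpha}\le C\Gamma\delta^{2(1-\alpha)}$.

Second, discard those with more than $j$ margins at most $C_1\delta^\alpha$ in the time window $[(t-k_0)^+,t-1]$. To bound their probability, round the state at the start of the window to a grid of mesh $\delta^3$. This moves the trajectory in the window by at most $C\rho^{k_0}\delta^3\le C\delta$. Grid points and inputs together give at most $\delta^{-C_2}$ trajectories. Each has more than $j$ margins at most $2C_1\delta^\alpha$ with probability at most $(Cnk_0\delta^\alpha)^j\le\delta^{\alpha j/2}$. For a constant $j\ge2(C_2+1)/\alpha$, the discarded probability is at most $\delta$.

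Fix the dither. By the branching bound, the remaining initial states of a segment produce at most $2^j$ records up to time $t-1$. Under the inputs of one record, $x_{t,i}$ sweeps linearly through an interval of length $\delta^\alpha$ along the segment. So the remaining states whose margin $(t,i)$ is at most $\delta$ fill at most a fraction $2^{j+1}\delta^{1-\alpha}$ of the segment.

Segments that meet the unit ball lie in the ball of radius 2. Fubini's theorem and a sum over $i$ give

$$p_t(\delta)\le C\delta^{1-\alpha}+C\Gamma\delta^{2(1-\alpha)}\qquad(\delta\le\delta_0),$$

where $C$ and $\delta_0<1$ do not depend on $t$ or $\Gamma$. Decrease $\delta_0$ until $C\delta_0^{1-\alpha}\le1/2$, and take $\Gamma=\max(2C,1/\delta_0)$. This proves (5), which is trivial for $\delta>\delta_0$.

*Step 2: nearby plants produce the same records.* Take $\Theta$ so small that no plant in a compact neighborhood $\Theta'$ has an eigenvalue on the unit circle. Let $\Pi_s,\Pi_u$ be the stable and unstable spectral projections of $A$. Put $\delta=T^{-1-\eta/2}$, let $\theta\in\Theta$ and $\|\theta'-\theta\|\le\delta$, and mark the objects of $\theta'$ by primes.

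Fix the dither and a record $\omega$, and hence the inputs. To each $x_0$ assign the unique $x_0'$ for which, under these inputs,

$$\Pi_s'(x_0'-x_0)=0,\qquad \Pi_u'(x_T'-x_T)=0 .$$

If $\max_t\|x_t\|\le\bar x$, then $x'_{t+1}-x_{t+1}=A'(x_t'-x_t)+O(\delta)$. Summing the stable part forward and the unstable part backward gives $\|x_t'-x_t\|\le C_3\delta$ for all $t\le T$.

The map $x_0\mapsto x_0'$ is affine. With $W=\Pi_s+A\Pi_u$, its linear part is

$$(W')^{-T}\big[\Pi_s'W^{-T}+\Pi_u'A^TW^{-T}\big]W^T,$$

where $T$ denotes a power. The matrices $W^{-T}$ and $A^TW^{-T}$ are uniformly bounded, and the bracket becomes the identity when the primes are removed. The determinant is therefore $(\det W/\det W')^T(1+O(\delta))=1+O(T\delta)$, which exceeds $1/2$ for large $T$.

Let $\lambda_\theta(\omega)$ be the volume of initial states in the unit ball that produce $\omega$ with states bounded by $\bar x$ and all margins above $C_3\delta$. Let $\lambda'_{\theta'}(\omega)$ be the volume of initial states of norm at most 2 that produce $\omega$ under $\theta'$. Our map sends the first set into the second, so $\lambda_\theta(\omega)\le2\lambda'_{\theta'}(\omega)$.

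Put $\delta'=T^{-1-\eta}$. Averaging over $\theta'$ in the ball of radius $\delta/2$ about $\hat\theta_T(\omega)$ yields

$$\sum_\omega\int_{\theta\in\Theta,\ \|\theta-\hat\theta_T(\omega)\|\le\delta'}\lambda_\theta(\omega)\,d\theta\le2\Big(\frac{2\delta'}{\delta}\Big)^d\int_{\Theta'}\sum_\omega\lambda'_{\theta'}(\omega)\,d\theta'\le CT^{-d\eta/2}.$$

The bounded runs left out have a margin at most $C_3\delta$. By (5), their probability is at most $(T+1)\Gamma(C_3\delta)^{1-\alpha}$. For small $\alpha$ this tends to zero at every generic $\theta$, and dominated convergence completes the proof. ∎

**Remark 2.** Randomized schemes obey Theorem 1 too, by conditioning on their randomness. Advance knowledge of the dither is essential for the fast rates. If inputs cannot depend on future dither, every margin is uniform and $\mathbb P_\theta(K_j>0)\le CT2^{-j}$. Lemma 1 then excludes the error $T^{-1-\eta}$ for stable plants as well.

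## IV. Reachability under Input Quantization

Meeting Theorem 1 requires steering that wastes almost no actuator bits. Fix a coordinate $i$ and define

$$\mathcal R_L=\Big\{\sum_{k<L}e_i^\top A^kBv_k:\ v_k\in\mathcal U\Big\}.$$

This set has at most $2^{mbL}$ points. When $2^{mb}\rho>1$, we need it to fill a set of fixed positive length at scales close to $2^{-mbL}$.

Such reachable sets are related to expansions in non-integer bases [13]. For scalar binary sums, Solomyak's theorem [14] gives positive length at the coarser scale $\rho^L$, and finer spacings are studied in [15] under a transversality condition on $\rho$. We follow Shmerkin's strategy [16] of convolving a measure of nearly full dimension with one that has Fourier decay. Both properties must be established here at scales far below $\rho^L$. We use the following result.

**Zahl's estimate** [17, Theorem 1.11 and Example 1.10(i)]. *Let $\mathcal P$ be a bounded set of polynomials of degree at most $D$, let $q=1+1/D$, and let $\kappa>0$. The following holds for all small $\delta$. If $F\subset\mathcal P$ has at most $R/\delta$ elements in every $C^D[0,1]$-ball of radius $R\ge\delta$, then*

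$$\Big\|\sum_{P\in F}\mathbf 1\{|y-P(t)|\le\delta\}\Big\|_{L^q([0,1]\times\mathbb R)}\le\delta^{-\kappa}(\delta\,\#F)^{1/q}. \tag{6}$$

A *digit sequence of rate $H$* is a sequence of independent random variables $X_0,X_1,\dots$ with the following properties for some $C_0$:

- $|X_k|\le C_0$, and distinct values of $X_k$ are at least $1/C_0$ apart;
- any $L$ consecutive terms take any given values with probability at most $C_02^{-HL}$.

Let $\mu_{z,L}$ be the law of $\sum_{k<L}X_kz^k$, and let $I=[z_-,z_+]\subset(0,1)$.

**Lemma 2.** Let $0<\eta<\sigma\le1$ and $\sigma\log(1/z_-)\le H$. There are $q\in(1,2]$, $c>0$ and $\ell_0$, depending only on $I,C_0,H,\sigma,\eta$, with the following property. For every real $\ell\ge\ell_0$, all $z\in I$ outside a set of measure $2^{-c\ell}$ satisfy

$$\int(\mu_{z,L}*\phi_\ell)^q\le2^{(q-1)(1-\sigma+\eta)\ell}\qquad\text{for all }L\ge\ell/H. \tag{7}$$

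*Proof.* Convolution with a probability measure does not increase $L^q$ norms, so take $L=\lceil\ell/H\rceil$. Put $\delta=2^{-\ell}$.

We begin with a standard compactness argument (cf. [18]). The power series $G$ with coefficients in $[-2C_0,2C_0]$ and $|G(0)|\ge1/C_0$ form a compact family of nonzero analytic functions on the unit disk. Hence there is $r\ge1$ such that $\max_{j\le r}|G^{(j)}(z)|\ge c$ for all such $G$ and all $z\in I$. Otherwise a limit would have a zero of infinite order. By Taylor's theorem,

$$\sup_{I'}|G|\ge c|I'|^r \tag{8}$$

for every short interval $I'\subset I$.

Fix an integer $D\ge3r/\eta$ and put $q=1+1/D$. Divide $I$ into intervals $I'$ of length between $\delta^{1/D}/2$ and $\delta^{1/D}$. Parametrize one of them affinely by $t\in[0,1]$. For each word $\omega=(X_0,\dots,X_{L-1})$, the sum $\sum_kX_kz^k$ is within $C\delta^{1+1/D}\le\delta$ of its Taylor polynomial $P_\omega(t)$ of degree $D$. These polynomials lie in a fixed bounded set.

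Consider the words whose polynomials lie in a ball of radius $R\ge\delta$, and let $j$ be the length of their longest common prefix. If $j<L$, two of the sums differ by $z^jG(z)$ with $G$ as above, so (8) gives $cz_-^j\delta^{r/D}\le4R$. We also have $2^{-Hj}\le z_-^{\sigma j}$ and $2^{-HL}\le\delta$. Whether or not $j<L$, the prefix therefore has probability at most

$$CR^\sigma\delta^{-r/D}\le C_1(R/\delta)\,\delta^{\sigma-r/D}.$$

Put $M=\lfloor\delta^{r/D-\sigma}/(2C_1)\rfloor$. Arrange the words lexicographically along $[0,1)$ as half-open intervals whose lengths are their probabilities. Select the words at the points $(U+l)/M$, $0\le l<M$, where $U$ is uniform on $[0,1)$. A prefix corresponds to an interval, so the ball receives at most $\lceil R/(2\delta)\rceil\le R/\delta$ selections. In particular, the selected polynomials are distinct and (6) applies.

Average (6) over $U$ by Minkowski's inequality. The function $\Phi(t,y)=\delta^{-1}\mathbb P(|y-P_\omega(t)|\le\delta)$ then satisfies $\|\Phi\|_q^q\le\delta^{-2\kappa}(\delta M)^{1-q}$. Moreover $(\mu_{z,L}*\phi_\ell)(y)\le\Phi(t,y)+\Phi(t,y-\delta)$. Take $\kappa=(q-1)\eta/6$, multiply by $|I'|$, and sum over $I'$:

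$$\int_I\int(\mu_{z,L}*\phi_\ell)^q\,dy\,dz\le C\delta^{-(q-1)(1-\sigma+2\eta/3)} .$$

Markov's inequality gives (7). ∎

The next lemma obtains Fourier decay from an arbitrarily small multiple of $\log\xi$ digits. Its second step is the Erdős–Kahane argument (see [19]). Its first step allows that argument to start at very high frequencies.

**Lemma 3.** Let $0\le k_1<k_2<\cdots$ be integers, with $k_1$ and all gaps at most $\Lambda$, and let $1/C_0\le g_j\le C_0$. For every $\alpha>0$ there is $\gamma\in(0,1]$ such that, for almost every $z\in I$,

$$\prod_{j\le\alpha\log\xi}\big|\cos(\pi g_j\xi z^{k_j})\big|\le\xi^{-\gamma}\qquad\text{for all large }\xi .$$

*Proof.* Put $y_j=\xi z^{k_j}$, $a=2/\alpha$ and $C_1=2^az_-^{-\Lambda}$. For a large integer $J$, let $Y=2^{aJ}$ and $\vartheta=2^{-\beta J}$. Let $E_J$ be the set of $z\in I$ for which some $\xi$ satisfies

$$y_J\in[Y,C_1Y],\qquad\prod_{j\le2J}|\cos(\pi g_jy_j)|\ge\vartheta. \tag{9}$$

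It suffices to show that $\sum_J|E_J|<\infty$ for some $\beta>0$. Indeed, for large $\xi$, the largest $J$ with $y_J\ge2^{aJ}$ satisfies the first condition in (9), and $aJ\le\log\xi\le CJ$. The lemma then follows from the Borel–Cantelli lemma.

*Step 1: the factors with $j\ge J$.* Define

$$\Psi_z(y)=\prod_{j=J}^{2J}\big|\cos(\pi g_jyz^{k_j-k_J})\big| .$$

For $j\ge J$, let $X_{k_j-k_J}$ be $g_j$ times a binomial $(\nu,1/2)$ variable, and let all other digits be zero. Binomial atoms are at most $\nu^{-1/2}$. So this is a digit sequence of rate $H=\log\nu/(2\Lambda)$, with a constant independent of $J$. Fix $\nu$ so that $H\ge\max(2a,\log(1/z_-))$.

We have $\Psi_z^\nu=|\hat\mu_{z,L}|$ for $L=k_{2J}-k_J+1>J$. Apply Lemma 2 with $\sigma=1$ and $2^\ell=2C_1Y$, noting that $\ell\le2aJ\le HL$. Call $z$ *good* if (7) holds. Since $|\hat\phi_\ell|\ge1/2$ on $[0,C_1Y]$, the Hausdorff–Young inequality gives, for good $z$ and $q'=q/(q-1)$,

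$$\int_Y^{C_1Y}\Psi_z(y)^{\nu q'}dy\le C2^{2a\eta J}. \tag{10}$$

The function $\Psi_z(y)$ is $C$-Lipschitz in $y$ and $CY$-Lipschitz in $z$. Tile $I\times[Y,C_1Y]$ by a grid of rectangles with sides comparable to $\vartheta/Y$ and $\vartheta$, on each of which $\Psi$ varies by at most $\vartheta/2$. Mark a rectangle if it contains a point $(z,y)$ with $z$ good and $\Psi_z(y)\ge\vartheta$.

In a column containing a marked rectangle, apply (10) at a good $z$. The column has at most $C\vartheta^{-1-\nu q'}2^{2a\eta J}$ marked rectangles. The total number is therefore at most

$$CY\vartheta^{-2-\nu q'}2^{2a\eta J}. \tag{11}$$

For every solution of (9) with good $z$, the point $(z,y_J)$ lies in a marked rectangle.

*Step 2: the factors with $j\le J+1$.* Let $M_j$ be the integer nearest to $g_jy_j$. Each rectangle allows at most $C$ pairs $(M_J,M_{J+1})$. We have

$$y_j=y_{j+1}\,(y_{j+1}/y_{j+2})^{(k_{j+1}-k_j)/(k_{j+2}-k_{j+1})}.$$

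The right side is homogeneous of degree one, and uniformly Lipschitz on the convex cone $z_-^\Lambda\le y_{j+2}/y_{j+1}\le1$. Given $(M_{j+1},M_{j+2})$, there are thus at most $C$ choices of $M_j$. For a small constant $\tau$, there is at most one choice if $|g_ly_l-M_l|\le\tau$ for $l=j,j+1,j+2$.

By (9), at most $C\beta J$ indices $l\le J+1$ violate this inequality. Choose these indices first, and then $M_{J-1},\dots,M_1$ in turn. Each starting pair has at most $2^{\chi(\beta)J}$ continuations, where $\chi(\beta)\to0$ as $\beta\to0$.

Finally, $(M_1,M_2)$ determines $z^{k_2-k_1}=y_2/y_1$, and hence $z$, to within $C/y_1\le Cz_+^J/Y$. With (11), this gives

$$|E_J|\le2^{-c\ell}+Cz_+^J\,2^{(2a\eta+(2+\nu q')\beta+\chi(\beta))J}.$$

Choose $\eta$ small, which fixes $q$, and then $\beta$ small. The right side is summable. ∎

**Theorem 2 (reachability).** For almost every stable plant, every $i$ and every $h\in(0,mb)$, there is $c>0$ such that

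$$\big|\mathcal R_{\lceil\ell/h\rceil}[2^{-\ell}]\big|\ge c\,2^{-\ell\,(1-h/\log(1/\rho))^+}\qquad\text{for all integers }\ell\ge1. \tag{12}$$

*Proof.* The claim strengthens as $h$ increases, so it suffices to treat one rational $h$ and large $\ell$. By Fubini's theorem in polar coordinates, we may fix a generic $(A_1,B)$ of spectral radius 1 and prove (12) for $A=zA_1$ and almost every $z\in(0,1)$.

Choose $\zeta>0$ with $H:=(1-2\zeta)mb>h$. Call $k$ *regular* if $|e_i^\top A_1^kBv|\ge\tau$ for all nonzero $v\in\mathcal U-\mathcal U$. By (3) and uniform equidistribution of irrational rotations, there is $\tau>0$ such that any $L$ consecutive indices include at most $\zeta L+C$ irregular ones. Reserve every $\lceil1/\zeta\rceil$-th regular index. The reserved indices $k_1<k_2<\cdots$ have bounded gaps.

Choose the $v_k$ independently. They are uniform on two fixed letters at reserved indices, uniform on $\mathcal U$ at the other regular indices, and constant elsewhere. For $L=\lceil\ell/h\rceil$, the sum $\sum_{k<L}e_i^\top A^kBv_k$ has a law $\mu=\mu'*\mu''$ supported on $\mathcal R_L$. Here $\mu''$ collects the reserved indices. The remaining part $\mu'$ is $\mu_{z,L}$ for a digit sequence of rate $H$. Also,

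$$|\hat\mu''(\xi)|=\prod_{k_j<L}|\cos(\pi g_j\xi z^{k_j})|,\qquad\tau\le g_j\le C .$$

Cover $(0,1)$ by countably many intervals $I$ with $h/\log(1/z_+)<H/\log(1/z_-)$, and fix one of them.

*Suppose that $H<\log(1/z_-)$.* Apply Lemma 2 with $\sigma=H/\log(1/z_-)$ and $\eta=\sigma-h/\log(1/z_+)$. By Borel–Cantelli, for almost every $z$ and all large $\ell$, the density $f=\mu*\phi_\ell$ obeys the bound (7). Hölder's inequality gives $|\operatorname{supp}f|\ge(\int f^q)^{-1/(q-1)}\ge2^{-(1-\sigma+\eta)\ell}$, which implies (12).

*Suppose that $H\ge\log(1/z_-)$.* We show that the left side of (12) is bounded below. For integers $j\le\ell$, put $\psi_j=\phi_j-\phi_{j-1}$ and $j'=jH/h$. Then

$$|\hat\psi_j(\xi)|\le C\min(2^{-j}|\xi|,\,2^j/|\xi|),\qquad\|\psi_j-\psi_j*\phi_{j'}\|_1\le C2^{j-j'}.$$

The estimates below hold for almost every $z$, all $j\ge j_0(z)$, and all $\ell\ge j$.

Apply Lemma 3 with $\alpha=1/(3\Lambda h)$ on the range $2^{j/2}\le|\xi|\le2^{2j}$. The factors it uses have indices at most $2\alpha\Lambda j<L$, so they all occur in $\hat\mu''$. Outside this range, use the bound on $\hat\psi_j$. We obtain

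$$\sup_\xi|\hat\mu''(\xi)\hat\psi_j(\xi)|\le C2^{-\gamma j/2}.$$

Next apply Lemma 2 and Borel–Cantelli with $\sigma=1$ and $\eta=\gamma h/(4H)$. Since $L\ge j'/H$, the density $f=\mu'*\phi_{j'}$ satisfies $\int f^q\le2^{(q-1)\eta j'}$. Write $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{f\le2^{2\eta j'}\}$. Then

$$\|f_1\|_2\le2^{\eta j'}=2^{\gamma j/4},\qquad\|f_2\|_1\le2^{-(q-1)\eta j'}.$$

All supports lie in a fixed bounded interval. By Cauchy–Schwarz and Plancherel, $\|f_1*\mu''*\psi_j\|_1\le C2^{-\gamma j/4}$. Consequently,

$$\|\mu*\psi_j\|_1\le C\big(2^{j-j'}+2^{-(q-1)\eta j'}+2^{-\gamma j/4}\big).$$

This is summable in $j$, uniformly in $\ell$. After increasing $j_0$, we have $\|\mu*\phi_\ell-\mu*\phi_{j_0}\|_1\le1/2$ for all $\ell\ge j_0$. The first density has mass 1 on $\mathcal R_L[2^{-\ell}]$, so the second has mass at least $1/2$ there. The second is bounded by $2^{j_0}$. Hence $|\mathcal R_L[2^{-\ell}]|\ge2^{-j_0-1}$. ∎

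## V. Identification at the Optimal Rate

The algorithm bisects the parameter set, as in [7]–[9]. It realizes each cut by solving a minimum-time control problem on its current model.

Fix $\bar u\in\mathcal U$. A *probe* is a coordinate $i$ together with a sequence $v_0,v_1,\ldots\in\mathcal U$ such that $v_k=\bar u$ for $k>n$. There are finitely many probes. A probe is *played for $K$ steps before $t$* if $u_{t-1-k}=v_k$ for $k<K$. Its response on a stable plant is

$$F(\theta)=\sum_{k\ge0}e_i^\top A^kBv_k .$$

Differences of responses determine $B,AB,\dots,A^nB$ linearly. If the plant is controllable, then

$$A=[AB,\dots,A^nB]\,[B,\dots,A^{n-1}B]^\dagger, \tag{13}$$

where $\dagger$ denotes the Moore–Penrose inverse. Thus $\theta$ is locally a smooth function of the responses, and their gradients span $\mathbb R^d$.

Let $\hat x_t(\bar\theta)$ be the state of a model $\bar\theta$, started at zero and driven by $u_0,\dots,u_{t-1}$.

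---

**Algorithm 1: STEER-ID**

**Input:** $n$, $\mathcal U$, $\epsilon$, $T$ and the dither. Set $p=\lceil(\log T)^{1/3}\rceil$.

**Output:** $\hat\theta_T$.

1. Play each probe for $\lceil T^{1/4}\rceil$ steps, $\lceil T^{1/2}\rceil$ times. Estimate its response by averaging the final values $\tilde x_{t,i}$, and compute $\theta_0$ by (13). Return $\theta_0$ if it is not both stable and controllable.
2. Choose $d$ probes that maximize $|\det G|$, where $G$ has rows $G_a=\nabla F_a(\theta_0)^\top$. Set $\bar\theta\gets\theta_0$ and $r\gets2^{-\lceil(\log T)/8\rceil}$.
3. For each $a=1,\dots,d$, start from the interval $[-r,r]$ and perform the following *query* $p$ times.
   - Let $y$ be the midpoint of the interval, $t_0$ the current time, and $i$ the coordinate of probe $a$.
   - Find the first $t\ge t_0+p^2$ for which some inputs $u_{t_0},\dots,u_{t-1}$ play probe $a$ for $p^2$ steps before $t$ and satisfy, for some threshold $\zeta\in\epsilon\mathbb Z$,
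   $$|\hat x_{t,i}(\bar\theta)+y+w_{t,i}-\zeta|\le2^{-p-1}r. \tag{14}$$
   - Apply these inputs. Keep the upper half of the interval if reading $(t,i)$ exceeds $\zeta$, and the lower half otherwise.
4. Let $\mathbf y\in\mathbb R^d$ collect the final midpoints. Set $\bar\theta\gets\bar\theta+G^{-1}\mathbf y$ and $r\gets2^{1-p}r$, and repeat from line 3.
5. Return $\bar\theta$ as soon as $r<2^{-T^{2/3}}$ or a query cannot finish by time $T$.

---

Ties are broken by a fixed rule, and unused time steps receive $\bar u$.

**Theorem 3 (achievability).** Under Assumption 1, fix any resolution $\epsilon>0$. For almost every stable plant and every $\eta\in(0,1)$, STEER-ID satisfies

$$\mathbb P_\theta\big(\|\hat\theta_T-\theta\|\le2^{-(1-\eta)N_T(\theta)}\big)\longrightarrow1 .$$

*Proof.* Fix a generic stable plant that satisfies Theorem 2, and let $T$ be large. Near $\theta$, the matrices $A^k$ and $A^kB$ and their first two derivatives are $O(\bar\rho^k)$ for some $\bar\rho<1$.

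*Initialization.* Line 1 takes between $T^{3/4}$ and $CT^{3/4}$ steps. Its inputs do not depend on the dither, so its quantization errors are independent, centered and bounded [2]. Chebyshev's inequality and (13) give $\|\theta_0-\theta\|\le T^{-1/5}$ with probability tending to 1. Condition on a history of line 1 with this property. Then $\|G\|,\|G^{-1}\|\le C$, and initially

$$\|G(\theta-\bar\theta)\|_\infty\le r. \tag{15}$$

*Correctness.* We show that each round preserves (15). At the end of a query, the last $p^2$ inputs agree with probe $a$. On the segment from $\bar\theta$ to $\theta$, the gradient of $\hat x_{t,i}$ is therefore within $C(\bar\rho^{p^2}+T^{-1/8})$ of $G_a$. Since $t\ge T^{3/4}$ and $r\ge2^{-T^{2/3}}$,

$$|x_{t,i}-\hat x_{t,i}(\bar\theta)-G_a(\theta-\bar\theta)|\le C(\bar\rho^{p^2}+T^{-1/8})r+C\bar\rho^{\,t}\le2^{-p-1}r .$$

By (14), $x_{t,i}+w_{t,i}-\zeta$ is within $2^{-p}r$ of $G_a(\theta-\bar\theta)-y$, and the reading reveals its sign. So $G_a(\theta-\bar\theta)$ stays within $2^{-p}r$ of the retained interval. After $p$ queries, it is within $2^{1-p}r$ of the midpoint. This is (15) for the next round.

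*Duration of a query.* For this estimate, let the algorithm continue past time $T$. Write $r=2^{-\ell}$, fix $h<mb$, and put $L=\lceil\ell/h\rceil$ and $\beta=(1-h/\log(1/\rho))^+$. Let

$$Z(\theta)=\Big\{\sum_{p^2\le k<p^2+L}e_i^\top A^kBv_k:\ v_k\in\mathcal U\Big\}.$$

The set $\mathcal R_{p^2+L}$ contains a translate of $\mathcal R_L$ and is a union of $2^{mbp^2}$ translates of $Z(\theta)$. By (15), $Z(\theta)\subset Z(\bar\theta)[Cr]$. Also, $|Z[\lambda\delta]|\le\lambda|Z[\delta]|$ for every finite $Z\subset\mathbb R$ and $\lambda\ge1$. Theorem 2 therefore gives

$$\big|Z(\bar\theta)[2^{-p-1}r]\big|\ge c\,2^{-p}\big|Z(\theta)[r]\big|\ge c\,2^{-p-mbp^2}2^{-\beta\ell}=T^{-o(1)}2^{-\beta\ell}. \tag{16}$$

For $t\ge t_0+p^2+L$, consider inputs consisting of copies of $\bar u$, then $L$ free letters, then the probe. The resulting values of $\hat x_{t,i}(\bar\theta)$ form a translate of $Z(\bar\theta)$. The set in (16) has bounded diameter, so it covers each residue modulo $\epsilon$ at most $C$ times. Hence (14) is feasible at time $t$ with probability at least $T^{-o(1)}2^{-\beta\ell}$.

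Feasibility at $t$ depends only on $w_{t,i}$ and the history up to $t_0$. Thus every query ends at a stopping time of the filtration generated by $x_0$ and the dither, and the later dither is independent of everything used so far. A query therefore lasts at most $p^2+L$ steps plus a waiting time of conditional mean at most $T^{o(1)}2^{\beta\ell}$.

*Total duration.* Put $N=(1-\eta/2)N_T(\theta)$. A round has $dp$ queries and increases $\ell$ by $p-1$. The time needed to reach $r\le2^{-N}$ is thus at most

$$\frac p{p-1}\cdot\frac{dN^2}{2h}+NT^{o(1)}+CT^{3/4}+W,\qquad\mathbb EW\le NT^{o(1)}2^{\beta N}. \tag{17}$$

If $\rho>2^{-mb}$, choose $h<mb$ larger than both $\log(1/\rho)$ and $(1-\eta/2)^2mb$. Then $\beta=0$, the first term of (17) is at most $(1-c)T$, and the other terms have mean $o(T)$.

If $\rho<2^{-mb}$, choose $h$ so close to $mb$ that $\beta(1-\eta/2)<1-s$. Then $N=O(\log T)$ and $2^{\beta N}\le T^{1-c}$, so all terms have mean $o(T)$.

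In both cases, Markov's inequality shows that $r\le2^{-N}$ is reached by time $T$ with probability tending to 1. By (15), the error is then at most $C2^{-N}\le2^{-(1-\eta)N_T(\theta)}$. ∎

**Remark 3.** STEER-ID does not need to know which of the two regimes the plant is in. Its searches are finite, but we make no claim of computational efficiency.

## VI. Ultimate Bound for MPC under Identification Error

A digital MPC has no access to $x_t$. For a stable plant, it can start each optimization from the model state $\hat x_t=\hat x_t(\hat\theta)$.

**Definition 1.** For stable $\theta$ and $\hat\theta$, the *ultimate mismatch* is

$$\mathcal E(\hat\theta,\theta)=\sup_{u_0,u_1,\ldots\in\mathcal U}\ \limsup_{t\to\infty}\|x_t-\hat x_t\| .$$

If $\hat\theta$ is not stable, set $\mathcal E=\infty$.

If the controller makes its model track a reference with ultimate bound $\delta_0$, the plant tracks it with ultimate bound $\delta_0+\mathcal E$. Taking the model trajectory as the reference shows that no smaller addition is valid for all inputs and references.

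**Theorem 4.** For stable plants, Theorems 1 and 3 hold with $\mathcal E(\hat\theta_T,\theta)$ in place of $\|\hat\theta_T-\theta\|$.

*Proof.* The state is uniformly Lipschitz in the plant, so $\mathcal E\le C\|\hat\theta-\theta\|$ for $\hat\theta$ near $\theta$.

Conversely, let $\hat\theta$ be stable. Playing a probe for longer and longer periods gives $\mathcal E\ge|F(\hat\theta)-F(\theta)|$. If $\theta$ is controllable and all these differences are small, then $\hat\theta$ is controllable too, and (13) recovers both plants. Hence $\mathcal E\ge c\min(1,\|\hat\theta-\theta\|)$, uniformly on compact sets of stable controllable plants.

Such sets exhaust the stable plants up to a null set. Since $N_T\to\infty$, the constants are absorbed by changing $\eta$. ∎

The theorem concerns the part of the tracking error caused by identification. The term $\delta_0$ depends on the reference and the alphabet, and can be positive even with an exact model.

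## VII. Numerical Examples

The following values are evaluations of (2), not simulations. They describe almost every plant and do not certify any particular matrix.

### A. A Fast First-Order Plant

Let $n=m=1$ and $\rho\approx0.05$. The critical word length is $\log(1/\rho)\approx4.32$. The optimal errors, to leading order in the exponent, are:

| $b$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| error | $T^{-1.30}$ | $T^{-1.86}$ | $T^{-3.27}$ | $T^{-13.4}$ | $2^{-\sqrt{5T}}$ |

Refining the sensor changes none of these entries.

### B. Four States and Two Inputs

These are the dimensions of the aircraft model in [1], and $d=24$. Almost every plant with $1/4<\rho<1$ is in the fast regime already for $b=1$. Here $N_T=\sqrt{bT/6}$, so $N$ binary digits take $(6+o(1))N^2/b$ samples. Doubling the actuator word length halves the leading term.

## VIII. Conclusions

We determined the optimal identification exponent for almost every stable noise-free linear plant with a fixed input alphabet and an unsaturated quantizer whose dither is known in advance. The actuator has a critical rate of $\log(1/\rho)$ bits per step. Below it, the error decays as a power of $T$. Above it, the number of correct digits grows as $\sqrt{2mbT/(n(n+m))}$, for every sensor resolution. The same rates govern the ultimate model mismatch in MPC. For unstable plants we proved only the converse. Process noise, the boundary cases $\rho\in\{2^{-mb},1\}$, and efficient computation of the steering inputs are not covered.
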